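# The Optimal Loss of Moment Lifts for Bounding $L_p$ Distances to Unsafe Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance between the trajectories of a dynamical system and an unsafe set can be bounded from below by a convex program in measures. For the $L_1$, $L_3$ and $L_\infty$ distances, Miller and Sznaier replace the objective of this program by a lift, which is a convex function of finitely many moments. Their lifts can return zero on safe instances. This work determines the smallest worst-case factor lost by any instance-independent lift of degree $k$ in dimension $n$, for every $L_p$ norm and up to constants depending only on $p$. For even $k$ the factor is $(1+n/(k\log k))^{1/2}$ for $L_1$, $(1+n/k^3)^{1/18}$ for $L_3$ (when $k\ge4$), and $n^{1/k}$ for $L_\infty$. A bounded loss therefore takes degree of order $n/\log n$, $n^{1/3}$ and $\log n$ respectively. In the first two cases, approximation of the norm by a homogeneous polynomial takes degree of order $n$. The lower bound also gives an explicit safe instance on which the Miller–Sznaier semidefinite hierarchy certifies no positive distance below order $cn/\log n$.

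## 1 Introduction

Consider the trajectories $x(t\mid x_0)$ of a system $\dot x=f(t,x)$ that start in $X_0$ and are followed while they remain in $X\subset\mathbb R^n$. Their distance to an unsafe set $X_u$ in a norm $\|\cdot\|$ is

$$P^*=\inf\{\|x(t\mid x_0)-y\| : t\in[0,T],\ x_0\in X_0,\ y\in X_u\}.\tag{1}$$

Miller and Sznaier [1] express (1) as a linear program whose objective is the mean distance under a joint measure $\eta$ on $X\times X_u$. The semidefinite programs (SDPs) derived from it see only finitely many moments of $\eta$. This is enough to evaluate the cost $\|x-y\|_p^p$ when $p$ is an even integer. For other norms, [1, Section 8.2] introduces slack variables that bound moments of $\eta$. Eliminating these variables leaves the objectives

$$\max_i|\langle x_i-y_i,\eta\rangle|,\qquad \sum_i|\langle x_i-y_i,\eta\rangle|,\qquad \sum_i|\langle (x_i-y_i)^3,\eta\rangle|\tag{2}$$

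for the $L_\infty$, $L_1$ and cubed $L_3$ distances. These lifts give valid lower bounds. However, they average before taking absolute values, so displacements toward different parts of $X_u$ can cancel.

This paper determines how much of that loss can be removed by using higher moments and arbitrary convex constraints on them. The question reduces to a geometric one: how tightly can a single polynomial inequality of degree $k$ enclose the unit ball?

The closest earlier work treats homogeneous polynomials. Barvinok [2] showed that every norm is within a factor $O(\sqrt{1+n/k})$ of the $k$-th root of a form of even degree $k$; see also [3]. Convex forms are studied in [4]. Barvinok and Veomett [3] asked whether the bound is optimal, and Li [5] recently proved that its order is attained by the $L_1$ norm. A lift may use an inhomogeneous polynomial, of which only the sign matters. Such polynomials turn out to be strictly more powerful, and lower bounds for forms do not apply to them. A sign-based notion of degree for norm approximation also appears in [6]. Convergence rates for the moment hierarchy on a fixed problem, such as those in [7], concern a different source of error.

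The contributions of this paper are:

- An exact geometric formula for the best loss of a degree-$k$ lift of any norm (Theorem 3.1).
- Matching upper and lower bounds on this loss for all $L_p$ norms, dimensions and degrees, with constants depending only on $p$ (Theorem 3.2).
- A safe instance on which the SDP hierarchy of [1] needs order $\Omega(n/\log n)$ to certify a positive distance (Theorem 6.1).
- A separation between lifts and homogeneous approximations for every finite $p$ that is not an even integer (Theorem 8.1).

Several ideas are borrowed. Moment-matching measures are a standard source of lower bounds for estimating nonsmooth functionals, where the role of even $p$ is also known [8, 9]. Symmetrization of polynomials is due to Minsky and Papert [10]. Clearing a positive denominator to obtain a sign representation follows [11]. The logarithmic gain in polynomial approximation with weight $e^{-|t|}$ goes back to [12].

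Section 2 collects preliminaries. Section 3 defines lifts and states the main theorem. Sections 4 and 5 prove its upper and lower bounds. Section 6 treats the SDP hierarchy, Section 7 gives examples, and Section 8 extends the lower-bound construction to forms. Section 9 concludes. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

The integral of $h$ against a measure $\nu$ is $\langle h,\nu\rangle$. The Dirac measure at $a$ is $\delta_a$, and $\sigma_a=(\delta_a+\delta_{-a})/2$. The vector of moments of $\nu$ of degree at most $k$ is $\mathbf m_k(\nu)$. Two measures *match* if these vectors agree. If two measures on $\mathbb R$ match, then so do their $n$-fold products. The closed unit ball of the norm under consideration is $B$, and $T_j$ is the Chebyshev polynomial of degree $j$.

For a finite $p\ge1$ that is not an even integer, let $q$ be the least even integer above $p$. For $k\ge2$ set

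$$\beta=p-q+2\in(0,2),\qquad \gamma=\frac{\beta(2-\beta)}{2p^2},\qquad \kappa=\begin{cases}k\log k,&p=1,\\ k^p,&p>1.\end{cases}\tag{3}$$

Thus $\gamma=1/p-1/2$ for $p<2$, and $\gamma=1/(2p^2)$ for odd integers $p$.

The letters $c,C$ denote positive constants that depend at most on $p$ and may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Distance Estimation and Occupation Measures

An *instance* of (1) is required to satisfy the following assumptions, as in [1].

- **A1.** The horizon $T$ is finite, and $X_0,X_u\subset X$ and $X$ are nonempty and compact.
- **A2.** The field $f$ is Lipschitz on $[0,T]\times X$.
- **A3.** A trajectory from $X_0$ that meets $\partial X$ lies outside $X$ at all later times up to $T$.

The measure program of [1] has four nonnegative variables: a probability measure $\mu_0$ on $X_0$, measures $\mu_1$ and $\mu$ on $[0,T]\times X$, and a measure $\eta$ on $X\times X_u$. Its constraints are

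$$\langle w(x),\eta\rangle=\langle w(x),\mu_1\rangle\qquad\forall w\in C(X),\tag{4a}$$

$$\langle v,\mu_1\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\partial_tv+f\cdot\nabla_xv,\mu\rangle\qquad\forall v\in C^1([0,T]\times X).\tag{4b}$$

Call $\eta$ *feasible* if it is part of a solution of (4). Every feasible $\eta$ is a probability measure. The measure $\delta_{(x,y)}$ is feasible whenever $x$ lies on a trajectory and $y\in X_u$.

By [1, Theorems 3.1–3.3], the infimum of $\langle\omega,\eta\rangle$ over feasible $\eta$ equals the infimum of $\omega(x(t\mid x_0),y)$, for every continuous cost $\omega$. The choice $\omega=\min(\|x-y\|,P^*)$ shows that

$$\|x-y\|\ge P^*\quad\eta\text{-almost everywhere, for every feasible }\eta.\tag{5}$$

### 2.3 Polynomial Inequalities

Let $h$ be a real polynomial of degree at most $D$ with $|h|\le1$ on $[-1,1]$. The classical inequalities of Chebyshev and Bernstein give

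$$|h(t)|\le(2|t|)^D\ \text{ for real }|t|\ge1,\qquad |h(\mathrm i)|\le(1+\sqrt2)^D.\tag{6}$$

The following special case of an inequality of Carbery and Wright [13, Theorem 7] is also needed. There is an absolute constant $C_0$ such that, for every log-concave probability measure in any dimension and every polynomial $G$ of degree at most $D$,

$$\|G\|_{L^2}\le C_0^D\,\|G\|_{L^1}.\tag{7}$$

## 3 Lifted Distance Programs

### 3.1 Moment Lifts

Consider the convex set of vectors $\mathbf m_k(\eta)$, where $\eta$ ranges over compactly supported probability measures on $\mathbb R^n\times\mathbb R^n$. A *lift of degree $k$* is a function $F$ from this set to $[0,\infty]$ that has convex sublevel sets and satisfies

$$F(\mathbf m_k(\delta_{(x,y)}))\le\|x-y\|\qquad\forall x,y\in\mathbb R^n.\tag{8}$$

A lift depends on the norm but not on the instance. The bound that it returns is

$$P_F^*=\inf\{F(\mathbf m_k(\eta)):\eta\text{ feasible}\}\le P^*.$$

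The *loss* of $F$ is the supremum of $P^*/P_F^*$ over instances with $P^*>0$.

Condition (8) is necessary for validity, as stationary instances with singleton sets show. The definition allows any number of scalar slack variables, any convex constraints between them and the moments, and a final root of the objective. The first two objectives in (2) are lifts of degree 1. The cube root of the third is a lift of degree 3.

**Problem 1.** Given a norm and a degree $k$, find the infimum of the loss over all lifts of degree $k$.

### 3.2 Separating Polynomials

Let $\rho_k$ be the infimum of those $\rho\ge1$ for which a nonzero polynomial $Q$ of degree at most $k$ satisfies

$$Q\le0\text{ on }B,\qquad Q\ge0\text{ on }\{\|z\|\ge\rho\}.\tag{9}$$

Such a polynomial has positive even degree. Hence $\rho_1=\infty$, and $\rho_k=\rho_{k-1}$ for odd $k\ge3$.

**Lemma 3.1.**

(a) If $\rho>\rho_k$, then some $Q$ of degree at most $k$ satisfies $Q\le0$ on $B$ and $Q\ge\epsilon$ on $\{\|z\|\ge\rho\}$, for some $\epsilon>0$.

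(b) If $1\le\rho<\rho_k$, then there are matching, finitely supported probability measures on $B$ and on $\{\|z\|\ge\rho\}$.

*Proof.* (a) Take a polynomial satisfying (9) for some $\rho'<\rho$, and average its translates over $\delta B$. The result $Q_1$ is strictly negative on $(1-\delta)B$ and nonnegative for $\|z\|\ge\rho'+\delta$. Choose $\delta>0$ with $(1-\delta)\rho\ge\rho'+\delta$. Since $k\ge2$, the polynomial $Q_1((1-\delta)z)+\epsilon'\|z\|_2^2$ works for small $\epsilon'>0$.

(b) Suppose there are no such measures. For each $r>\rho$, the convex hulls of the moment vectors of Dirac measures on $B$ and on $\{\rho\le\|z\|\le r\}$ are then compact and disjoint. A strictly separating hyperplane gives a polynomial $Q_r$ that is negative on the first set and positive on the second. Normalize its coefficient vector and let $r\to\infty$ along a subsequence. The limit is nonzero and satisfies (9), contradicting $\rho<\rho_k$. ∎

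**Theorem 3.1.** For every norm and every $k\ge1$, the infimum in Problem 1 equals $\rho_k$. When $k\ge2$, it is approached by lifts that are roots of semidefinite-representable functions of the moments.

*Proof.* Every loss is at least 1. Let $1\le\rho<\rho_k$, and let $\nu^-$ and $\nu^+$ be the inner and outer measures of Lemma 3.1(b). Take $f=0$, $X_0=\{0\}$, $X_u=\operatorname{supp}\nu^+$ and a large ball $X$. Then $P^*\ge\rho$.

The measure $\eta=\delta_0\otimes\nu^+$ is feasible and matches $\delta_0\otimes\nu^-$. The latter is a convex combination of Dirac measures at which $F\le1$. Thus $P_F^*\le1$ for every lift $F$, and every loss is at least $\rho$.

Conversely, let $\rho>\rho_k$ and take $Q$ from Lemma 3.1(a). Scale $Q$ and $\epsilon$ so that $Q(z)\le\|z\|^k$ outside $B$. For every integer $\ell>k$, it follows that $Q(z)\le\|z\|^\ell$ on all of $\mathbb R^n$. Define $F$ by

$$F(\mathbf m_k(\eta))^\ell=\inf\{u:\ u-r^\ell\langle Q((x-y)/r),\eta\rangle\ge0\ \ \forall r>0\}.\tag{10}$$

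The constrained expression is a polynomial in $r$ whose coefficients are affine in $u$ and the moments. Its nonnegativity on a half-line is a semidefinite-representable condition. Letting $r\to0$ shows that $u\ge0$. Condition (8) follows from $r^\ell Q(z/r)\le\|z\|^\ell$.

For feasible $\eta$, take $r=P^*/\rho$ and use (5). This gives $F\ge\epsilon^{1/\ell}P^*/\rho$. The loss is at most $\rho\,\epsilon^{-1/\ell}$, which tends to $\rho$ as $\ell\to\infty$. ∎

### 3.3 The Optimal Loss

**Theorem 3.2.** Let $\rho_k$ refer to the $L_p$ norm on $\mathbb R^n$, where $1\le p\le\infty$, and let $k\ge2$ be even.

(i) If $k\le p$, then $\rho_k\asymp n^{1/k-1/p}$, with absolute constants.

(ii) If $k>p$ and $p$ is not an even integer, then, with $\gamma$ and $\kappa$ as in (3),

$$\rho_k\asymp(1+n/\kappa)^\gamma .$$

(iii) If $p$ is an even integer and $k\ge p$, then $\rho_k=1$.

*Proof.* For (iii), take $Q=\sum_iz_i^p-1$. For the upper bound in (i), take $Q=\sum_iz_i^k-n^{1-k/p}$ and use $\|z\|_p\le\|z\|_k\le n^{1/k-1/p}\|z\|_p$. The upper bound in (ii) follows from Theorems 4.1 and 4.2. The lower bounds follow from Theorems 5.1–5.3 and $\rho_k\ge1$. ∎

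Table 1 lists the main cases. Its last two columns give the least degree that achieves a fixed, sufficiently large loss as $n\to\infty$. The last column is justified in Section 8.

**Table 1.** Orders of the optimal loss and of the required degree.

| Norm | Loss at even degree $k$ | Degree for lifts | Degree for forms |
|---|---|---|---|
| $L_1$ | $(1+n/(k\log k))^{1/2}$ | $n/\log n$ | $n$ |
| $L_p$, $1<p<2$ | $(1+n/k^p)^{1/p-1/2}$ | $n^{1/p}$ | $n$ |
| $L_3$ | $(1+n/k^3)^{1/18}$ for $k\ge4$ | $n^{1/3}$ | $n$ |
| $L_\infty$ | $n^{1/k}$ | $\log n$ | $\log n$ |

**Remark 1.** The loss is measured with the constraints (4) imposed exactly. An SDP truncation can only lower the returned bound. The lower bounds on the loss therefore hold at every relaxation order, while the upper bounds concern the lifted measure program.

## 4 Construction of Lifts

This section constructs the polynomials $Q$ to be used in (10). Here $p$ is finite and not an even integer, and $k\ge q$ is even.

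### 4.1 A Separable Construction

For an integer $m\ge1$, let

$$g_m(t)=t^{q-2}\sum_{1\le j\le m,\ j\text{ odd}}j^{-1-\beta}\,T_j(t)^2 .$$

**Lemma 4.1.** The polynomial $g_m$ has degree at most $q-2+2m$ and satisfies

$$g_m(t)\le C|t|^p\ \text{ for }|t|\le1,\qquad g_m(t)\ge c\min(|t|^p,m^{q-p}t^q)\ \text{ for }t\in\mathbb R .$$

*Proof.* The polynomial is even and vanishes at 0. Write $t=\sin\vartheta$ with $0<\vartheta\le\pi/2$. For odd $j$,

$$T_j(t)^2=\sin^2j\vartheta\le\min(1,j^2\vartheta^2).$$

Since $0<\beta<2$, the sum in $g_m$ is at most $C\vartheta^\beta$.

Put $J=\min(m,\pi/(2\vartheta))\ge1$. For $j\le J$ one has $\sin j\vartheta\ge2j\vartheta/\pi$. The sum is therefore at least $c\vartheta^2J^{2-\beta}$. As $2-\beta=q-p$, both bounds hold on $[-1,1]$. For $|t|>1$, the term $j=1$ gives $g_m(t)\ge t^q\ge|t|^p$. ∎

**Theorem 4.1.** The $L_p$ norm satisfies $\rho_k\le C(1+n/k^p)^\gamma$.

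*Proof.* Take $m=(k-q+2)/2\ge k/q$ and

$$Q(z)=\sum_ig_m(z_i)+n^{-\beta/p}\sum_iz_i^{q-2}-A .$$

On $B$, the first term is at most $C$ by Lemma 4.1, and the second is at most 1 by Hölder's inequality. Hence $Q\le0$ on $B$ for a large constant $A$.

Suppose $Q(z)\le0$, and let $I=\{i:|z_i|<1/m\}$. Lemma 4.1 gives

$$\sum_{i\notin I}|z_i|^p\le C,\qquad\sum_{i\in I}z_i^q\le Cm^{\beta-2},\qquad\sum_{i\in I}z_i^{q-2}\le Cn^{\beta/p}.$$

Since $p=(1-\beta/2)(q-2)+(\beta/2)q$, Hölder's inequality yields

$$\sum_{i\in I}|z_i|^p\le\Big(\sum_{i\in I}z_i^{q-2}\Big)^{1-\beta/2}\Big(\sum_{i\in I}z_i^q\Big)^{\beta/2}\le C(n/m^p)^{p\gamma}.$$

Thus $Q(z)>0$ whenever $\|z\|_p>C(1+n/k^p)^\gamma$. ∎

### 4.2 A Logarithmic Gain for $L_1$

For $p=1$, Theorem 4.1 only recovers the order $\sqrt{1+n/k}$ that forms attain. The improvement approximates $|t|$ by a quotient with denominator $\cosh\pi t$. All $n$ denominators can then be cleared with a total degree that does not depend on $n$.

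For an integer $L\ge1$, define

$$S_r(t)=\operatorname{Im}\prod_{j=1}^r(1+\mathrm it/j),\qquad\psi_L(t)=\sum_{l=1}^L\frac{S_{2^l}(t)^2}{l^2},\qquad R_L(t)=\frac{\psi_L(t)}{\cosh\pi t}.$$

The polynomial $\psi_L$ is even and has degree at most $2^{L+1}$.

**Lemma 4.2.** For all real $t$, one has $0\le R_L(t)\le C|t|$. For $|t|\le1/2$, one has $R_L(t)\ge c\min(|t|,Lt^2)$.

*Proof.* Let $t>0$. Write $S_{2^l}(t)^2=\Pi_l\sin^2\vartheta_l$, where

$$\Pi_l=\prod_{j\le2^l}(1+t^2/j^2),\qquad\vartheta_l=\sum_{j\le2^l}\arctan(t/j).$$

Euler's product gives $1\le\Pi_l\le\sinh(\pi t)/(\pi t)\le\cosh\pi t$. The harmonic sum $\sum_{j\le2^l}1/j$ lies in $[l/2,2l]$. Hence $\vartheta_l\le2lt$, and

$$R_L(t)\le\sum_{l\ge1}l^{-2}\min(1,4l^2t^2)\le Ct .$$

If $t\le1/2$ and $l\le\min(L,1/(2t))$, then $lt/4\le\vartheta_l\le1$. Each such $l$ contributes at least $ct^2$ to $R_L(t)$, which proves the lower bound. ∎

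**Theorem 4.2.** The $L_1$ norm satisfies $\rho_k\le C(1+n/(k\log k))^{1/2}$.

*Proof.* For $k<18$, use Theorem 4.1. Otherwise set $m=\lfloor k/9\rfloor$ and $L=\lfloor\log_2m\rfloor$.

Let $\Phi(z)=\prod_i\cosh\pi z_i$. Let $E$ and $E_i$ be the Taylor polynomials of total degree $7m$ of $\Phi$ and of $\Phi/\cosh\pi z_i$. Every Taylor term is nonnegative on $\mathbb R^n$, so

$$1\le E(z)\le E_i(z)\cosh\pi z_i\le\Phi(z).\tag{11}$$

With $g_m$ taken for $p=1$, define

$$Q(z)=\sum_i\psi_L(z_i)E_i(z)+E(z)\Big(m\sum_ig_m(z_i/m)-Am\Big).$$

Its degree is at most $9m\le k$.

Suppose $\|z\|_1\le m$. If $\Phi_j$ denotes the homogeneous part of $\Phi$ of degree $j$, then

$$\sum_jj\,\Phi_j(z)=z\cdot\nabla\Phi(z)\le\pi m\,\Phi(z).$$

Therefore $\Phi-E\le\pi\Phi/7$, and $\Phi\le2E$. By (11) and Lemmas 4.1 and 4.2,

$$Q/E\le\sum_i\big(2R_L(z_i)+mg_m(z_i/m)\big)-Am\le(C-A)m .$$

A large constant $A$ makes $Q\le0$ on $mB$.

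Now let $z$ be arbitrary. Lemma 4.1 gives $mg_m(t/m)\ge c|t|$ for $|t|\ge1/2$. Combining this with (11) and Lemma 4.2 gives

$$Q/E\ge\sum_i\big(R_L(z_i)+mg_m(z_i/m)\big)-Am\ge c\sum_i\min(|z_i|,Lz_i^2)-Am .$$

If $Q(z)\le0$, the coordinates with $|z_i|\ge1/L$ have absolute sum at most $Cm$. The other coordinates have sum of squares at most $Cm/L$. By Cauchy–Schwarz,

$$\|z\|_1\le Cm+C\sqrt{nm/L}.$$

The polynomial $z\mapsto Q(mz)$ proves the claim, since $mL\asymp k\log k$. ∎

## 5 Lower Bounds

Lemma 3.1(a) and scaling give the following criterion.

**Criterion.** If no polynomial of degree at most $k$ is nonpositive on $\{\|z\|\le r\}$ and positive on $\{\|z\|\ge r'\}$, then $\rho_k\ge r'/r$.

Such polynomials will be excluded by a pair of matching product measures. These measures need not be supported in the two regions, and no bound on the size of the polynomial is available. The first task is therefore to show that their tails cannot change the sign of an integral.

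### 5.1 Product Measures

Let $\alpha,\alpha'$ be compactly supported probability measures on $\mathbb R$. For $S\subset\{1,\dots,n\}$, let $\alpha_S$ be the product measure with factor $\alpha$ in the coordinates of $S$ and factor $\alpha'$ elsewhere.

**Lemma 5.1.** There is an absolute constant $A_0\ge40$ with the following property. Let $0<\theta\le1/2$ and $M=n\theta\ge A_0k$, and let $Q$ have degree at most $k$. If $\langle Q,\alpha_S\rangle\ge0$ whenever $M/2\le|S|\le2M$, then

$$\langle Q,(\theta\alpha+(1-\theta)\alpha')^{\otimes n}\rangle\ge0 .$$

If the assumed inequalities are strict, so is the conclusion.

*Proof.* See Appendix A. ∎

For the rest of Sections 5.1 and 5.2, $p$ is finite and not an even integer, and $k\ge q$ is even. Put $\lambda=k/\kappa\le2$. Let $s$ have the log-concave density

$$Z^{-1}\exp(-s-\lambda s^{2p})\quad\text{on }[0,\sqrt k].$$

The normalizing constant satisfies $e^{-3}\le Z\le1$. Let $\xi$ be the law of $\pm\sqrt{1+s^4}$ with an independent uniform sign. It is supported in $1\le|t|\le2k$.

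The choice of $\lambda$ balances the next two lemmas. The first needs $\xi$ to have a heavy enough tail, and the second needs a light enough one.

**Lemma 5.2.** Let $\Lambda$ be a linear functional on the even polynomials of degree at most $k$, with $|\Lambda(t^j)|\le\epsilon$ for all even $j\le k$. There is an even measurable function $H$ such that $|H|\le C\epsilon$ and $\Lambda(h)=\langle hH,\xi\rangle$ for all such polynomials $h$.

*Proof.* See Appendix B. ∎

**Lemma 5.3.** There is a constant $K\ge1$, depending only on $p$, with the following property. Let $M\ge2A_0\kappa$ and $\theta=M/n\le1/2$. Let $\zeta$ be a probability measure on $[-\theta^{1/p},\theta^{1/p}]$, and put

$$\nu^-=\theta\xi+(1-\theta)\zeta .$$

If $Q$ has degree at most $k$ and $Q\le0$ on $\{\|z\|_p^p\le KM\}$, then $\langle Q,(\nu^-)^{\otimes n}\rangle\le0$.

*Proof.* Since $M\ge A_0k$, Lemma 5.1 applies to $-Q$ with $\alpha=\xi$ and $\alpha'=\zeta$. It suffices to prove $\langle Q,\alpha_S\rangle\le0$ for $M/2\le|S|\le2M$.

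For $i\in S$, write $z_i=\pm\sqrt{1+s_i^4}$. Average $Q$ over the signs and over the coordinates outside $S$. The result is a polynomial $G$ of degree at most $2k$ in the independent variables $s_i$, and $\mathbb EG=\langle Q,\alpha_S\rangle$.

The inequality $e^u\le1+ue^u$ gives

$$\mathbb Ee^{\lambda s^{2p}}\le1+\lambda Z^{-1}\int_0^\infty s^{2p}e^{-s}\,ds\le e^{C_1\lambda},$$

where $C_1$ depends only on $p$. Let $\mathcal E$ be the event $\sum_{i\in S}s_i^{2p}>AM$, with $A>2C_1$. Markov's inequality and $\lambda M\ge k$ give

$$\Pr(\mathcal E)\le e^{-(A-2C_1)\lambda M}\le e^{-(A-2C_1)k}.$$

Outside $\mathcal E$,

$$\|z\|_p^p\le n\theta+2^p\sum_{i\in S}(1+s_i^{2p})\le KM,\qquad K:=1+2^p(2+A).$$

Hence $G\le0$ outside $\mathcal E$. By Cauchy–Schwarz and (7),

$$\mathbb EG\le-\mathbb E|G|+2\,\mathbb E\big[|G|\mathbf 1_{\mathcal E}\big]\le\big(-1+2C_0^{2k}\sqrt{\Pr(\mathcal E)}\big)\,\mathbb E|G| .$$

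This is nonpositive when $A$ is a large enough constant. ∎

### 5.2 Degrees Above $p$

**Theorem 5.1.** If $1\le p<2$, then $\rho_k\ge c(n/\kappa)^\gamma$.

*Proof.* Set $M=2A_0\kappa$ and $\theta=M/n$. If $\theta>1/2$, the bound $\rho_k\ge1$ suffices. Otherwise take $\zeta=\delta_0$ in Lemma 5.3.

Let $a=c_0\sqrt\theta$ with a small constant $c_0\le1$. Apply Lemma 5.2 to $\Lambda(h)=h(a)-h(0)$. It gives a function $H$ with $|H|\le Ca^2\le\theta$. Therefore

$$\nu^+=(1-\theta)\sigma_a+\big(\theta-(1-\theta)H\big)\xi$$

is a nonnegative measure supported in $a\le|t|\le2k$. Its even moments up to degree $k$, including its mass, equal those of $\nu^-$ by the choice of $H$. The odd moments of both measures vanish. The two measures match, and so do their $n$-fold products.

By Lemma 5.3, no $Q$ of degree at most $k$ can satisfy both

$$Q\le0\text{ on }\{\|z\|_p^p\le KM\}\qquad\text{and}\qquad Q>0\text{ on }\{a\le|z_i|\le2k\ \ \forall i\}.\tag{12}$$

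Every point of the second set has norm at least $an^{1/p}$. The criterion gives

$$\rho_k\ge an^{1/p}(KM)^{-1/p}=c\,\theta^{1/2-1/p}=c\,\theta^{-\gamma}.\qquad∎$$

For $p>2$, the inner measure needs a second scale. Many small coordinates supply the moments of degree below $q$, and $\xi$ supplies the remaining ones.

Given $0<\theta\le1$, put

$$b=\theta^{1/p},\qquad a=b^{\beta/2},\qquad\tau=c_0(b/a)^{q-2}=c_0\,\theta a^{-q}.\tag{13}$$

Then $b\le a\le1$ and $a^{p-q}=\theta^{-p\gamma}$. Let $\zeta$ be the uniform probability measure on $[-b,b]$. With $P_j$ denoting the Legendre polynomials, let

$$W(t)=\sum_{0\le j\le q-2,\ j\text{ even}}(2j+1)P_j(a/b)P_j(t/b),\qquad\Lambda=\sigma_a-W\zeta .$$

By orthogonality and symmetry, the signed measure $\Lambda$ annihilates all polynomials of degree below $q$. Moreover,

$$|W|\le C(a/b)^{q-2}\text{ on }[-b,b],\qquad|\langle t^j,\Lambda\rangle|\le Ca^q\text{ for all }j\ge0.\tag{14}$$

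The second bound follows from the first, since $a^j+C(a/b)^{q-2}b^j\le Ca^q$ for $j\ge q$.

**Theorem 5.2.** If $2<p<k$ and $p$ is not an even integer, then $\rho_k\ge c(n/\kappa)^\gamma$.

*Proof.* By (14), Lemma 5.2 represents $\Lambda$ by a function $H$ with $|H|\le Ca^q$. Fix $c_0\le1/2$, depending only on $p$, so that $\tau|W|\le1/2$ on $[-b,b]$ and $\tau|H|\le\theta$. Then set $M=2A_0\kappa/c_0$ and $\theta=M/n$. As before, one may assume $\theta\le1/2$.

The measure

$$\nu^+=\tau\sigma_a+(1-\theta-\tau W)\zeta+(\theta-\tau H)\xi$$

is nonnegative. It differs from $\nu^-=\theta\xi+(1-\theta)\zeta$ by $\tau(\Lambda-H\xi)$, so the two measures match.

Write $\nu^+=\tau\sigma_a+(1-\tau)\alpha'$ with $\alpha'$ a probability measure. Note that $\tau\le1/2$ and $n\tau\ge c_0M\ge A_0k$. Let $Q$ have degree at most $k$, and suppose $Q>0$ on $\{\|z\|_p^p\ge n\tau a^p/2\}$. Lemma 5.1, with $\alpha=\sigma_a$ and weight $\tau$, gives $\langle Q,(\nu^+)^{\otimes n}\rangle>0$. By Lemma 5.3, $Q$ cannot also be nonpositive on $\{\|z\|_p^p\le KM\}$. Hence

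$$\rho_k^p\ge\frac{n\tau a^p}{2KM}=c\,a^{p-q}=c\,\theta^{-p\gamma}.\qquad∎$$

### 5.3 Degrees at Most $p$

**Theorem 5.3.** If $2\le k\le p\le\infty$, then $\rho_k\ge c\,n^{1/k-1/p}$ with an absolute constant $c$.

*Proof.* Put $\tau=A_0k/n$ and $a=\tau^{-1/k}/6\ge cn^{1/k}$. It suffices to show $\rho_k\ge an^{-1/p}$. This is trivial if $a<1$. Assume $a\ge1$, which forces $\tau\le1/2$.

Let $\zeta$ be the arcsine law on $[-1,1]$, and let $W=1+2\sum_{j=1}^kT_j(a)T_j$. Orthogonality gives $\langle hW,\zeta\rangle=h(a)$ for $\deg h\le k$. By (6),

$$|W|\le(2k+1)(2a)^k\le(6a)^k=1/\tau\quad\text{on }[-1,1].$$

Thus $\nu^+=\tau\delta_a+(1-\tau W)\zeta$ is a probability measure that matches $\zeta$.

If $\deg Q\le k$ and $Q>0$ on $\{\|z\|_p\ge a\}$, then Lemma 5.1 gives $\langle Q,\zeta^{\otimes n}\rangle=\langle Q,(\nu^+)^{\otimes n}\rangle>0$. Since $\zeta^{\otimes n}$ is supported in $\{\|z\|_p\le n^{1/p}\}$, the criterion applies. ∎

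## 6 Finite-Dimensional Programs

One can leave the class of lifts by treating the slack variables as additional coordinates of $\eta$, or by splitting $\eta$ over the pieces of the norm. A second obstruction then remains. At order $d$, the SDP of [1, Section 4.2] imposes (4a) only for polynomials $w$ of degree at most $2d$.

For $2\le\rho\le n$, consider the instance

$$f=0,\quad X=[-2,2]^n,\quad X_0=\{\|x\|_1\le1\},\quad X_u=\{y:(\rho/n)^2\le y_i^2\le1\ \ \forall i\}.\tag{15}$$

Its $L_1$ distance is $\rho-1$.

**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds whenever $d\ge1$ and $d\log(2d)\le cn/\rho^2$. On instance (15), the constraints (4), with (4a) restricted to polynomials of degree at most $2d$, have a solution in which $\eta$ is supported on $\{x=y\}$. In particular, the order-$d$ SDP of [1] returns no positive bound for any polynomial cost that vanishes on $\{x=y\}$.

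*Proof.* Use the proof of Theorem 5.1 with $p=1$ and $k=2d$. For small $c$, the hypothesis ensures $\theta\le1/2$ and

$$\frac a{KM}=\frac{c_0}{K\sqrt{nM}}\ge\frac\rho n .$$

Also $2k\le KM$. Rescale (12) by $1/(KM)$. It shows that no polynomial of degree at most $2d$ is nonpositive on $X_0$ and positive on $X_u$. By separation of compact convex sets, there are matching probability measures $\nu_0$ on $X_0$ and $\nu_u$ on $X_u$.

Take $\mu_0=\nu_0$, $\mu_1=\delta_0\otimes\nu_0$ and $\mu=0$. Let $\eta$ be the image of $\nu_u$ under $y\mapsto(y,y)$. These measures satisfy the stated constraints, so their moments are feasible for the SDP and have zero cost. ∎

**Remark 2.** The solution consists of actual measures, so redundant constraints and stronger positivity certificates cannot remove it. For fixed $\rho$, a positive bound requires $d=\Omega(n/\log n)$. The moment matrices then have size at least

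$$\binom{n+d}{d}=\exp\big(\Omega(n\log\log n/\log n)\big),$$

with or without the correlative sparsity of [1, Section 5]. This obstruction has the optimal order. By Theorem 4.2 and Lemma 3.1(a), no matching pair $\nu_0,\nu_u$ exists once $\rho\ge C$ and $d\log(2d)\ge Cn/\rho^2$.

**Remark 3.** The $2^n$ facets of $X_0$ are not essential. In the shape program of [1, Section 6], take the body $\Delta=\{s\ge0:\sum_is_i\le1\}$ and translate it by a stationary offset in $-\Delta$. This uses $2n+2$ linear constraints, and the $L_1$ distance to $X_u$ is at least $\rho-2$. Splitting $x$ into its positive and negative parts carries $\nu_0$ to a shape measure, so the same conclusion holds.

## 7 Examples

### 7.1 Cancellation in the Original Lifts

Let $f=0$, $X_0=\{0\}$ and $X_u=\{e_1,-e_1\}$. The distance is 1 in every $L_p$ norm. The feasible measure $\eta=\delta_0\otimes(\delta_{e_1}+\delta_{-e_1})/2$ makes all three objectives in (2) vanish. Each of these lifts has infinite loss.

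More generally, the first two objectives have optimal value zero whenever a trajectory meets the convex hull of $X_u$. To see this, pair a Dirac measure at the meeting point with a measure on $X_u$ that has this point as its mean. The moon-shaped example of [1, Section 7.1] is a safe instance of this kind.

### 7.2 A Quartic Lift for $L_3$

The polynomial

$$Q(z)=\sum_iz_i^4+n^{-1/3}\sum_iz_i^2-2$$

is nonpositive on the unit $L_3$ ball. If $Q(z)\le0$, the arithmetic–geometric mean inequality gives $\|z\|_2^2\|z\|_4^4\le n^{1/3}$. Hence $\|z\|_3^3\le\|z\|_2\|z\|_4^2\le n^{1/6}$, and $\rho_4\le n^{1/18}$.

Substituting the $L_4$ distance uses the same moments and loses $n^{1/12}$. By Theorem 3.2, no lift of any fixed degree improves the exponent $1/18$.

## 8 Extensions

A more direct way to handle a norm is to replace its $k$-th power by a form of degree $k$. The construction (13) also bounds the accuracy of this approach. The case $p=1$ of the next theorem is due to Li [5].

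**Theorem 8.1.** Let $p\ge1$ be finite and not an even integer, and let $k>p$ be even. If a form $U$ of degree $k$ satisfies $(\|z\|_p/\rho)^k\le U(z)\le\|z\|_p^k$ on $\mathbb R^n$, then $\rho\ge c(n/k)^\gamma$.

*Proof.* Since $\rho\ge1$, assume $\theta=k/n\le1$. Use (13) and (14), which remain valid for $q=2$ with $W=1$. For small $c_0$, the measure $\nu=\zeta+\tau\Lambda$ is a probability measure with $\nu\ge\tau\sigma_a$. Jensen's inequality gives

$$\langle U,\nu^{\otimes n}\rangle\ge\rho^{-k}(n\tau a^p)^{k/p}=\big(c\,k^{1/p}\theta^{-\gamma}/\rho\big)^k.\tag{16}$$

By (14), $\Lambda$ acts on polynomials as a complex measure on the circle $|w|=2$ of total variation at most $Ca^q$. Its density against normalized arc length is $\sum_j\langle t^j,\Lambda\rangle w^{-j}$.

Expand $\nu^{\otimes n}$ according to the set $S$ of coordinates that receive the factor $\tau\Lambda$. Terms with $|S|>k$ annihilate $U$, because $\Lambda$ has mass zero. The other terms integrate $U$ over points $x+\mathrm iy$ with

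$$\|x\|_p,\ \|y\|_p\le(2^pk+nb^p)^{1/p}\le3k^{1/p}.$$

Applying (6) to $t\mapsto U(x+ty)$ gives $|U(x+\mathrm iy)|\le(15k^{1/p})^k$ at these points. Since $n\tau a^q=c_0k$,

$$\langle U,\nu^{\otimes n}\rangle\le(15k^{1/p})^k(1+C\tau a^q)^n\le(Ck^{1/p})^k .$$

Comparison with (16) proves the theorem. ∎

A form $U$ that approximates a norm within $\rho$ also gives the separating polynomial $U-1$. Theorem 3.2(i) therefore covers forms of degree $k\le p$, and $\sum_iz_i^k$ attains that bound. Together with the upper bound in [2, 3], these facts give the last column of Table 1.

## 9 Conclusion

The best loss of a moment lift equals the accuracy with which one polynomial inequality can enclose the unit ball. For $L_p$ norms, this accuracy has been determined in every dimension and degree, up to constants depending on $p$. The optimal lifts use inhomogeneous polynomials and, for finite $p$ that is not an even integer, reach a bounded loss at lower degree than any form. The same geometry limits the marginal constraint of the SDP hierarchy. The results do not determine how fast $\rho_k$ approaches 1, or the SDP order needed to realize the optimal lifts.

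## Appendix A: Proof of Lemma 5.1

The map $S\mapsto\langle Q,\alpha_S\rangle$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $S$. This is because each monomial of $Q$ involves at most $k$ coordinates. By symmetrization [10], its average over sets of size $j$ is a polynomial $g(j)$ of degree at most $k$. The integral in the lemma equals $\mathbb Eg(N)$, where $N$ is binomial with parameters $n$ and $\theta$.

It suffices to show that $\mathbb Eg(N)>0$ whenever $g$ is nonzero and is nonnegative at the integers of $[M/2,2M]$.

Let $b_j=\Pr(N=j)$. The mode $j_0=\lfloor M+\theta\rfloor$ satisfies $b_{j_0}\ge1/(4M+2)$, since $\Pr(N\le2M)\ge1/2$. For $0.9M+1\le j\le j_0$, the inequality $n\ge2M$ gives

$$\frac{b_{j-1}}{b_j}=\frac jM\cdot\frac{n-M}{n-j+1}\ge\frac{0.9}{1.1}\ge e^{-0.3}.$$

Hence $b_j\ge cM^{-1}e^{-0.03M}$ at every integer $j\in[0.9M,M]$, with $c$ absolute.

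Since $M\ge40k$, this interval contains $k+1$ equally spaced integers with spacing $D=\lceil M/(20k)\rceil$. Let $\Gamma>0$ be the largest value of $g$ on them. Lagrange interpolation gives, for all $j\ge0$,

$$|g(j)|\le\Gamma\,\frac{(2(j+M)/D)^k}{k!}\le\Gamma(40e)^ke^{kj/M}.$$

Also $\mathbb Ee^{2kN/M}\le\exp(M(e^{2k/M}-1))\le e^{4k}$. Thus $(\mathbb Eg(N)^2)^{1/2}\le\Gamma(40e^3)^k$.

The Chernoff bounds give $\Pr(N\notin[M/2,2M])\le2e^{-M/8}$. By Cauchy–Schwarz,

$$\mathbb Eg(N)\ge\Gamma\Big(cM^{-1}e^{-0.03M}-\sqrt2\,(40e^3)^ke^{-M/16}\Big).$$

This is positive for $M\ge A_0k$ when $A_0$ is a large absolute constant. ∎

## Appendix B: Proof of Lemma 5.2

It suffices to show that every even polynomial $h=\sum_jh_jt^j$ of degree at most $k$ satisfies

$$\sum_j|h_j|\le C\langle|h|,\xi\rangle.\tag{17}$$

Indeed, $\Lambda$ then has norm at most $C\epsilon$ on a subspace of $L^1(\xi)$. The Hahn–Banach theorem supplies $H\in L^\infty(\xi)$, and $H$ can be replaced by its even part.

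Normalize $h$ so that $\langle|h|,\xi\rangle=1$. On $(0,k]$, the variable $v=s^2$ has density

$$\frac{e^{-\sqrt v-\lambda v^p}}{2Z\sqrt v}\ge\tfrac12e^{-V(v)},\qquad V(v)=2\sqrt v+\lambda v^p .$$

Since $h$ is even, the function

$$G(w)=\int_0^wh\big(\sqrt{1+v^2}\big)\,dv$$

is an odd polynomial of degree at most $k+1$. The function $V$ is increasing, and $V(k)\le4k$. The density bound and (6) therefore give

$$|G(v)|\le2e^{V(|v|)}\ \text{ for }|v|\le k,\qquad|G(v)|\le2e^{4k}(2|v|/k)^{k+1}\ \text{ for }|v|\ge k .$$

These estimates imply $|G|\le C$ on $[-8,8]$. They also imply

$$\int_1^\infty\frac{\log^+|G(v)|}{v^2}\,dv\le C+\lambda\int_1^kv^{p-2}\,dv\le C .$$

The last step is where the definition of $\kappa$ enters. The term containing $\lambda$ equals 1 for $p=1$ and is at most $1/(p-1)$ for $p>1$.

For nonreal $w$, the Poisson inequality for polynomials gives

$$\log|G(w)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}w|}{|v-w|^2}\,\log^+|G(v)|\,dv .$$

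The Poisson kernel has mass 1. For $|w|\le4$ and $|v|\ge8$, it is at most $C/v^2$. Hence $|G|\le C$ on the disc $|w|\le4$, and Cauchy's estimate gives $|G'|\le C$ on $|w|\le3$.

For complex $t$ with $|t|\le2$, choose $w$ with $w^2=t^2-1$. Then $|w|\le\sqrt5$ and $h(t)=G'(w)$. Thus $|h|\le C$ on $|t|\le2$. It follows that $|h_j|\le C2^{-j}$, which proves (17). ∎
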